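# The cost of near-integrality in continuous reformulations of zero-one programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous reformulations of zero-one programs replace integrality by a separable penalty. We ask how long it takes to bring such a penalty down to a fixed level per variable, on a polytope in $[0,1]^n$ that contains a zero-one point. For every continuous nondecreasing penalty of the distance to $\{0,1\}$ that is convex or concave, we identify an explicit number $\Lambda$ that governs the saving over exhaustive search. It is an integral of the inverse penalty in the convex case and a maximum entropy in the concave case.

A randomized algorithm solves the problem in time $2^{(1-\Lambda/2)n}$ times a polynomial in the input length $L$. Under the randomized Strong Exponential Time Hypothesis, no algorithm runs in time $2^{(1-s)n}L^a$ with $a\ge1$ and $s>1600a\Lambda$. The hard instances are explicit linear systems with continuous auxiliary variables and length $2^{O(\Lambda n)}$. For polytopes given by an oracle we obtain unconditional bounds, and for concave penalties the exact exponent.

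**Keywords** Zero-one programming, Penalty functions, Exponential-time algorithms, Extended formulations

## 1 Introduction

Since the work of Raghavachari [15] and of Giannessi and Niccolucci [8], zero-one programs have been turned into continuous ones by relaxing the variables and penalizing fractional values. De Santis and Rinaldi [5] do this with exponential, logistic, logarithmic and hyperbolic functions, and prove that the global minimizers are preserved when the functions are steep enough. Related functions measure integrality in the feasibility pump [4, 7]. An exact reformulation is as hard as the original problem, so a continuous method can save time in the worst case only by stopping short of integrality. How much can be saved, and how does this depend on the penalty?

The closest earlier result is due to Brakensiek and Guruswami [2], who extend Schöning's random walk [16] to linear programs with a zero-one solution. In particular, they find a feasible point with all coordinates within $\epsilon$ of $\{0,1\}$ in time $(2-2\epsilon)^n$ times a polynomial. Their problem contains $k$-SAT for $\epsilon<1/k$. Through this inclusion, the Strong Exponential Time Hypothesis (SETH) [10] implies that the saving in the exponent vanishes with $\epsilon$, but it gives no rate. A linear rate for $k$-SAT is a separate conjecture, the Super Strong ETH [18].

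In this paper we determine the saving under randomized SETH for convex and for concave penalties, up to a factor that depends only on the degree of the polynomial in the running time. The upper bounds come from a new weighted walk and from restarted linearization. The lower bounds come from reformulations in which every point of small penalty reveals an exact solution, so they apply to arbitrary algorithms reading an explicit linear system. One consequence is that, in this model, the order of the saving in [2] is optimal.

The results have three limitations. The constants in the convex case are large, so those lower bounds are informative only for small savings. The systems used under SETH have auxiliary variables and mildly exponential length; we remove the auxiliary variables and the dependence on the degree only for the problem of [2], under a hypothesis on Max-3-SAT. Finally, penalties that are neither convex nor concave are not covered.

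Section 2 states the problem and the main theorems. Sections 3 and 4 treat convex and concave penalties, and Section 5 applies the results to specific functions.

## 2 Near-integral solutions of zero-one programming problems

Let $C\subseteq[0,1]^n$ be a rational polytope, and consider

$$\min\ c^Tx\quad\text{s.t.}\quad x\in C,\quad x\in\{0,1\}^n. \tag{IP}$$

A *rounding* of $x\in[0,1]^n$ is a nearest zero-one point. We write $t_i=\min\{x_i,1-x_i\}$ and call $x$ *acceptable* if

$$f(x)=\sum_{i=1}^n g(t_i)\le\delta n. \tag{1}$$

We study the following problem:

$$\text{given }C\text{ with }C\cap\{0,1\}^n\ne\emptyset,\text{ find an acceptable }x\in C. \tag{AP}$$

Adding a constraint $c^Tx\le\gamma$ and searching over $\gamma$ yields an acceptable point whose cost is at most the optimum of (IP). We therefore omit the objective.

**Assumption 1** *The function $g:[0,1/2]\to\mathbb R$ is continuous and nondecreasing, $g(0)=0$, and $g(t)\le\delta$ for some $t>0$. Neither $g$ nor $\delta$ depends on $n$.*

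We use two input models.

- In the *explicit model*, $C$ is the projection of a system of linear inequalities in $x$ and in continuous auxiliary variables. The system is given by its nonzero coefficients and has length $L$.
- In the *oracle model*, $C$ is accessed through linear optimization and separation oracles, and $L$ bounds the encoding length of its vertices.

Algorithms are randomized and succeed with probability at least $1/2$. The lower bounds in the explicit model use the following hypothesis.

**Assumption 2 (randomized SETH)** *For every $\eta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\eta)n})$.*

Throughout, $\log$ is to base 2, $H$ is the binary entropy and $d(\cdot,\cdot)$ is the Hamming distance. For $0<\sigma\le1$ let

$$\tau(\sigma)=\max\{t\in[0,1/2]:\ \sigma g(t)\le\delta\}.$$

This is the largest fractionality that a proportion $\sigma$ of the variables can share. The two quantities that govern (AP) are

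$$\Gamma=\int_0^1\tau(\sigma)\,d\sigma,\qquad S=\sup\{\mathbb E\,H(X):\ \mathbb E\,g(X)\le\delta\}, \tag{2}$$

where $X$ ranges over random variables with values in $[0,1/2]$.

**Theorem 1** *Let Assumption 1 hold and let $g$ be convex.*

*(i) In both models, (AP) can be solved in time $2^{(1-\Gamma/2)n}\,\mathrm{poly}(n,L)$ and polynomial space.*

*(ii) Under Assumption 2, if (AP) can be solved in the explicit model in time $O(2^{(1-s)n}L^a)$, with $s\le1\le a$, then $s\le1600\,a\,\Gamma$.*

*(iii) In the oracle model, (AP) requires $2^{(1-700\Gamma)n}$ calls for infinitely many $n$, even on polytopes with half-integral vertices.*

**Theorem 2** *Let Assumption 1 hold, let $g$ be concave, and let $\delta>0$ and $\eta>0$.*

*(i) (AP) can be solved by minimizing $O(2^{(1-S+\eta)n})$ linear functions over $C$.*

*(ii) Under Assumption 2, if (AP) can be solved in the explicit model in time $O(2^{(1-s)n}L^a)$, with $s\le1\le a$, then $s\le(a+1)S$.*

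*(iii) In the oracle model, (AP) requires $2^{(1-S-\eta)n}$ calls for all large $n$, even on polytopes whose vertices have a common denominator independent of $n$.*

The polytopes in parts (iii) satisfy the assumption of [5] that fractional coordinates of extreme points stay away from 0 and 1, with a gap independent of $n$.

We recall two known results. The first follows from the equivalence of optimization and separation [9]. For the second, see [13, 14].

**Proposition 1** *Given two rational polytopes in either model, one can find in polynomial time a common point or a linear function that strictly separates them.*

**Proposition 2** *Consider an acyclic digraph with a source and a sink.*

*(i) If each arc carries a vector, the convex hull of the sums along source–sink paths is a linear image of the unit flow polytope.*

*(ii) If each arc $(u,u')$ carries an affine function $\ell_{uu'}(x)$, all sums along source–sink paths are at least $\gamma$ if and only if there are numbers $p_u$ with $p_{\rm source}=0$, $p_{\rm sink}\ge\gamma$ and $p_{u'}\le p_u+\ell_{uu'}(x)$ on every arc.*

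The next two lemmas are used for both theorems. The first is a standard adversary argument, in the spirit of the Helly-type bounds in [1] and the hiding sets of [11].

**Lemma 1** *Let $V\subseteq\{0,1\}^n$ and let $\ell\le|V|$ be a positive integer. Suppose that no acceptable point is the mean of a distribution on $V$ with all weights at most $1/\ell$. Then (AP) requires $|V|/(2\ell)-1$ oracle calls on polytopes with vertices in $\frac1\ell\mathbb Z^n$.*

**Proof.** Let $C_0$ be the set of these means. It is the convex hull of the averages of $\ell$ distinct points of $V$, so an inequality valid for $C_0$ is violated by fewer than $\ell$ points of $V$. Fix oracles for $C_0$. For $v\in V$ let $C_v=\operatorname{conv}(C_0\cup\{v\})$, with oracles that give the answer for $C_0$ whenever it is correct.

Fix the random bits and run the algorithm on $C_0$ for at most $q$ calls. Each answer remains correct for $C_v$ unless $v$ violates one particular inequality valid for $C_0$. An acceptable output is separated from $C_0$ by one more such inequality. Hence the algorithm succeeds on at most $(q+1)\ell$ of the polytopes $C_v$. Averaging over the random bits gives $(q+1)\ell\ge|V|/2$. □

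**Lemma 2** *Let $b,\gamma_1,\gamma_2$ be constants. Suppose that, for every $k$ and all large multiples $n$ of $b$, a randomized procedure turns a $k$-CNF formula in $n$ variables into an explicit polytope $C\subseteq[0,1]^n$ in time $2^{\gamma_2n}$. Suppose that, for a satisfiable formula, the following hold together with probability at least $2^{-\gamma_1n}$:*

- *$C$ contains a zero-one point;*
- *every acceptable $x\in C$ yields a satisfying assignment, in time $2^{\gamma_2n}$ plus $\mathrm{poly}(n)$ times the length of $x$.*

*Then, under Assumption 2, a running time $O(2^{(1-s)n}L^a)$ for (AP), with $s\le1\le a$, implies $s\le\gamma_1+a\gamma_2$.*

**Proof.** Pad the formula with fewer than $b$ variables. Generate $C$, run the algorithm within its time bound, and check the resulting assignment. Repeating this $O(2^{\gamma_1n})$ times decides $k$-SAT in time $2^{(1-s+\gamma_1+a\gamma_2)n}\mathrm{poly}(n)$. The exponent does not depend on $k$, so it is at least 1. □

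## 3 Continuous reformulations with convex penalties

Let $g$ be convex. Put $T(\sigma)=\sigma\tau(\sigma)$ and $\epsilon=\tau(1)$. Since $\tau$ is nonincreasing, $0<\epsilon\le\Gamma$. Since $g(\lambda t)\le\lambda g(t)$ for $0\le\lambda\le1$, the function $T$ is nondecreasing. These two monotonicity properties make $T$ continuous, and $T(\sigma)\le\sigma/2$. By Jensen's inequality, every acceptable $x$ and every nonempty index set $A$ satisfy

$$\sum_{i\in A}t_i\le|A|\,\tau(|A|/n)=n\,T(|A|/n). \tag{3}$$

### The algorithm

As in [2, 16], we flip a variable drawn from a violated inequality. Here the draw is restricted to the largest coefficients, and to fewer of them as the walk proceeds.

**Proof of Theorem 1(i).** Fix a nonincreasing step function $0\le\tilde\tau\le\tau$, with finitely many rational values and breakpoints, whose integral is at least $0.99\Gamma$. Put $h_m=\tilde\tau(m/n)$. Let $W$ be the convex hull of the vectors $h_m\mathbf 1_A$ with $1\le m\le n$ and $|A|\le m$. Linear functions can be optimized over $W$ by sorting.

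For $w\in\{0,1\}^n$, the vector $|x-w|$ of coordinatewise distances is affine in $x$ on the cube. If it belongs to $W$, then $x$ is acceptable, by convexity of $g$.

Let $d_0=\lfloor\max_m mh_m/2\rfloor$, so that $d_0\le\epsilon n/2\le n/4$. For $1\le d\le d_0$ let $m(d)$ be the least $m$ with $mh_m\ge2d$. A trial draws $w$ uniformly and does the following for $d=d_0,d_0-1,\dots,0$.

1. If some $x\in C$ has $|x-w|\in W$, return it.
2. Otherwise, if $d\ge1$, find $y\ge0$ such that $y^T|x-w|>\max_{t\in W}y^Tt$ for all $x\in C$. Among the $m(d)$ largest entries of $y$, choose an index $i$ with probability proportional to $y_i$, and flip $w_i$.

Both steps use Proposition 1. We may take $y\ge0$ because replacing $y$ by its positive part does not decrease the left side and leaves the maximum over $W$ unchanged.

Fix $v\in C\cap\{0,1\}^n$. Suppose that Step 2 is reached while $v$ and $w$ differ on a set $\Delta$ of size $d$. Let $m=m(d)$, and let $Y>0$ be the sum of the $m$ largest entries of $y$. Then

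$$\sum_{i\in\Delta}y_i>h_mY\ge2dY/m.$$

Entries outside the $m$ largest are at most $Y/m$, so they contribute at most $dY/m$. Thus the flipped index lies in $\Delta$ with probability at least $d/m$. If $w$ reaches $v$, Step 1 succeeds. A trial therefore succeeds with probability at least

$$2^{-n}\binom n{d_0}\prod_{d=1}^{d_0}\frac d{m(d)}=2^{-n}\prod_{d=1}^{d_0}\frac{n-d+1}{m(d)}.$$

At least $\lfloor mh_m/2\rfloor$ values of $d$ have $m(d)\le m$. Hence

$$\sum_d\ln\frac n{m(d)}\ge\sum_{m=1}^{n-1}\frac{\lfloor mh_m/2\rfloor}{m+1}\ge0.495\,\Gamma n-O(\log n).$$

Moreover,

$$\sum_d\ln\frac n{n-d+1}\le\frac{d_0^2}{2(n-d_0)}\le\frac{\Gamma n}{12}.$$

Since $0.495-1/12>(\ln2)/2$, the success probability is at least $2^{-(1-\Gamma/2)n}$ for large $n$. Independent repetition finishes the proof. □

### The reformulation

We construct a large set $U$ of zero-one points, each lying on a sequence of Hamming spheres of shrinking radius, together with a polytope $Q$. If a mixture of points of $U$ is acceptable and lies in $Q$, we shall see that most of its weight sits on a single point.

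The centers of the spheres are hashed as in Wyner–Ziv coding [20]. We also fix counts in small cells, an idea related to block constructions of sunflower-free families [6]. The inequalities defining $Q$ take the place of the usual deletion step in a random construction, and they are what allows the result to be written as a linear system.

**Parameters.** Fix a rational $\bar\epsilon\in[\epsilon,1.01\epsilon]$ and put

$$\beta_j=2^{-j}\bar\epsilon n,\qquad r_j=72\beta_j\qquad(j\ge0).$$

Fix $J\ge2$ so large that $r_J\le n/2$ and $H(r_J/n)\le\Gamma$. For $1\le j<J$ choose $\alpha_j$ with $T(\alpha_j)=2^{-j}\epsilon$, and put $\tau_j=\tau(\alpha_j)$. Then $\alpha_j\le2^{-j}$ and $n\alpha_j\tau_j\le\beta_j$. Furthermore,

$$\sum_jT(\alpha_j)\ln\frac1{\alpha_j}=\int_0^1\ \sum_{j:\alpha_j\le\sigma}T(\alpha_j)\,\frac{d\sigma}\sigma\le\int_0^12T(\sigma)\frac{d\sigma}\sigma=2\Gamma.$$

Let $\sigma_j$ be the power of two in $(2^{-j-1}\alpha_j,\,2^{-j}\alpha_j]$. Since $\sum_{j\ge1}(j+1)2^{-j}=3$, we obtain

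$$\sum_{1\le j<J}\beta_j\log\frac1{\alpha_j}\le3\Gamma n,\qquad\sum_{1\le j<J}\beta_j\log\frac1{\sigma_j}\le6\Gamma n. \tag{4}$$

Put $\sigma_J=0$, and $\rho_j=\sigma_jn$ for $1\le j\le J$. Fix an integer $b$ such that every $\sigma_jb$ is an integer and $J\log(b+2)\le\Gamma b$. Let $n=Nb$ be large, and split the indices into $N$ *segments* of length $b$.

**Cells.** For each $1\le j<J$, also split the indices into *cells* of size $\lfloor1/(2\tau_j)\rfloor$, the last one possibly smaller. There are at most $4\tau_jn+1$ cells. Let $B_j$ be the number of integer vectors, indexed by these cells, of $\ell_1$ norm at most $r_j$. Giving each integer vector $e$ the weight $\alpha_j^{\|e\|_1}$, we find

$$B_j\le\alpha_j^{-r_j}\Big(\frac{1+\alpha_j}{1-\alpha_j}\Big)^{4\tau_jn+1}\le\alpha_j^{-r_j}\,2^{16\beta_j+2}.$$

The last step uses $(1+\alpha)/(1-\alpha)\le2^{4\alpha}$ for $0\le\alpha\le1/2$.

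Choose a weight $\theta_K\in\{1,\dots,B_j\}$ for each cell $K$ so that no nonzero vector counted by $B_j$ is orthogonal to $\theta$. This can be done greedily, since each such vector excludes at most one value, at its last nonzero position. Let $d_K$ be the Hamming distance within $K$, and put $\theta_j(u,z)=\sum_K\theta_Kd_K(u,z)$. Then

$$d(u,u')\le r_j\ \text{ and }\ \theta_j(u,z)=\theta_j(u',z)\quad\Longrightarrow\quad d_K(u,z)=d_K(u',z)\ \text{ for all }K. \tag{5}$$

**Centers.** For $j<J$ put $q_j=2(b+2)^N\sigma_j^{-\lceil r_j\rceil}$. Let $q_J$ be twice the size of a Hamming ball of radius $r_J$. By (4) and the choice of $J$ and $b$,

$$\sum_{j\le J}\log q_j\le434\,\Gamma n+O(1),\qquad\sum_{j<J}\log B_j\le233\,\Gamma n+O(1). \tag{6}$$

We make the following independent random choices. For each level $1\le j\le J$ and each segment, every word in $\{0,1\}^b$ is *listed* with probability $\pi_j=1/\binom b{\sigma_jb}$ and receives a uniform label modulo $q_j$. For $j<J$ we draw $\kappa_j$ uniformly from $\{0,\dots,nB_j\}$.

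Let $Z_j$ be the set of $z\in\{0,1\}^n$ whose $N$ segments are all listed at level $j$, with labels summing to zero. Let $U$ be the set of $u\in\{0,1\}^n$ such that, for every $1\le j\le J$, some $z\in Z_j$ satisfies

$$d(u,z)=\rho_j\quad\text{and, if }j<J,\quad\theta_j(u,z)=\kappa_j. \tag{7}$$

**Inequalities.** A *track* of length $j$, where $0\le j<J$, is a tuple $(w;z_1,\dots,z_j)$ with $w\in\{0,1\}^n$, $z_i\in Z_i$ and $|d(w,z_i)-\rho_i|\le2\beta_i$. Let $D_0=\{1,\dots,n\}$. For $i\ge1$, let $D_i$ consist of the first $\rho_i$ indices at which $w$ and $z_i$ differ, or of all of them if there are fewer. The track defines the nonnegative affine function

$$\Phi(x)=\sum_{i=0}^j\frac1{\beta_i}\sum_{l\in D_i}|x_l-w_l|\qquad(x\in[0,1]^n).$$

The track is *ambiguous* if two distinct points of $Z_{j+1}$ lie within distance $\rho_{j+1}+r_{j+1}/2$ of $w$. We set

$$Q=\{x\in[0,1]^n:\ \Phi(x)\ge8\text{ for every ambiguous track}\}.$$

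**Lemma 3** *Let $(w;z_1,\dots,z_j)$ be a track.*

*(i) If $x$ is acceptable and $w$ is a rounding of $x$, then $\Phi(x)<4$.*

*(ii) Let $u\in\{0,1\}^n$ satisfy $\Phi(u)<8$. If $j=0$ or $d(u,z_j)=\rho_j$, then $d(u,w)<r_{j+1}/2$.*

**Proof.** (i) The term $i=0$ is at most 1 by (3). For $i\ge1$, the indices of $D_i$ with $t_l\le\tau_i$ contribute at most $\rho_i\tau_i/\beta_i\le2^{-i}$. These contributions add up to less than 1.

If $\delta=0$, no index has $t_l>\tau_i$. Let $\delta>0$ and $t_l>\tau_i$. Then $\tau_i<1/2$, so $\alpha_ig(\tau_i)=\delta$, and convexity gives

$$g(t_l)\ge\frac{t_l}{\tau_i}g(\tau_i)\ge\delta n\,\frac{t_l}{\beta_i}.$$

The numbers $1/\beta_i$ double with $i$. Hence, for each $l$, the terms $t_l/\beta_i$ with $t_l>\tau_i$ add up to at most $2g(t_l)/(\delta n)$. By (1), their sum over $l$ is at most 2.

(ii) Note that $r_{j+1}/2=18\beta_j$. The case $j=0$ is immediate. Otherwise let $D$ and $\Delta$ be the sets on which $w$ differs from $z_j$ and from $u$, respectively. From $\rho_j=|D|+|\Delta|-2|D\cap\Delta|$ we get

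$$|\Delta|=2|D\cap\Delta|+\rho_j-|D|\le2|D_j\cap\Delta|+\big||D|-\rho_j\big|<16\beta_j+2\beta_j.\qquad\square$$

**Lemma 4** *Let $\mu$ be a distribution on $U$ whose mean $x$ is acceptable and belongs to $Q$. If $w$ is a rounding of $x$, then $\mu(w)>1/2$.*

**Proof.** By Lemma 3(i), no track starting with $w$ is ambiguous. For each such track, Markov's inequality shows that the set $\{u\in U:\Phi(u)<8\}$ has measure greater than $1/2$.

We construct inductively a track $(w;z_1,\dots,z_{j-1})$ for which every member $u$ of this set, denoted $U_j$, satisfies $d(u,w)<r_j/2$. For $j=1$ this is Lemma 3(ii).

Given such a track, each $u\in U_j$ has a center as in (7), and that center is within $\rho_j+r_j/2$ of $w$. The track is not ambiguous, so all these centers equal one point $z_j$.

Suppose that $j<J$. By (5), for every cell $K$ of level $j$ the integer

$$e_K=|d_K(u,z_j)-d_K(w,z_j)|$$

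is the same for all $u\in U_j$. Since $e_K\le d_K(u,w)$, taking expectations gives $e_K\,\mu(U_j)\le\sum_{l\in K}t_l$. We distinguish two kinds of cells.

1. If the average of $t_l$ on $K$ is at most $\tau_j$, then $\sum_{l\in K}t_l\le1/2$. Thus $e_K<1$, and so $e_K=0$.
2. Let $A$ be the union of the remaining cells. If it is nonempty, the average of $t_l$ on $A$ exceeds $\tau_j$. By (3) we have $|A|<\alpha_jn$, and then $\sum_{l\in A}t_l\le nT(\alpha_j)\le\beta_j$.

It follows that $|d(w,z_j)-\rho_j|\le\sum_Ke_K\le2\beta_j$, so $z_j$ extends the track. Extending a track can only increase $\Phi$, so $U_{j+1}\subseteq U_j$. Lemma 3(ii) now completes the induction step.

For $j=J$ we have $\rho_J=0$. Hence $U_J=\{z_J\}$ and $\mu(z_J)>1/2$. Every coordinate of $x$ is then at distance less than $1/2$ from that of $z_J$, which gives $w=z_J$. □

**Lemma 5** *For large $n$, every $v\in\{0,1\}^n$ belongs to $U\cap Q$ with probability at least $2^{-680\Gamma n}$.*

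**Proof.** Call level $j$ *good* if $Z_j$ has exactly one point within distance $\rho_j+r_j$ of $v$, and this point satisfies (7) with $u=v$.

Suppose that all levels are good. Then $v\in U$. Let $(w;z_1,\dots,z_j)$ be a track with $\Phi(v)<8$; the same bound holds for its initial parts. By Lemma 3(ii), $d(v,w)<r_1/2$. If $d(v,w)<r_i/2$ for some $i\le j$, then $d(v,z_i)\le\rho_i+r_i$. Goodness gives $d(v,z_i)=\rho_i$, and Lemma 3(ii) gives $d(v,w)<r_{i+1}/2$. Thus $d(v,w)<r_{j+1}/2$. Since level $j+1$ is good, the track is not ambiguous. This proves that $v\in Q$.

It remains to estimate the probability that level $j$ is good. There are $\pi_j^{-N}$ points $z$ that differ from $v$ in exactly $\sigma_jb$ places in every segment. Each belongs to $Z_j$ with probability $\pi_j^N/q_j$. Conditionally on this, a point that differs from $z$ in $m\ge1$ segments belongs to $Z_j$ with probability $\pi_j^m/q_j$.

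Let $j<J$ and $\lambda=\sigma_j/(1-\sigma_j)<1$. Bound the indicator of $d(v,z')\le\rho_j+r_j$ by $\lambda^{d(v,z')-\rho_j-r_j}$. The conditional expected number of other points of $Z_j$ within that distance is then at most

$$\frac{\lambda^{-r_j}}{q_j}\Big(1+\pi_j\lambda^{-\sigma_jb}(1+\lambda)^b\Big)^N\le\frac{\sigma_j^{-r_j}(b+2)^N}{q_j}\le\frac12.$$

Here we used that $\binom b{\sigma_jb}\lambda^{\sigma_jb}$ is the largest of the $b+1$ terms in the expansion of $(1+\lambda)^b$. For $j=J$, the bound $1/2$ follows from the definition of $q_J$.

For different $z$, the events that $z$ is the only point of $Z_j$ within distance $\rho_j+r_j$ of $v$ are disjoint. One of them therefore occurs with probability at least $1/(2q_j)$. For $j<J$, the number $\kappa_j$ then has the required value with probability $1/(nB_j+1)$. The levels are independent, and (6) gives the claim. □

**Proof of Theorem 1(ii).** Given a $k$-CNF formula, let $U^F$ be the set of points of $U$ that satisfy the clause $F$, and put

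$$C=Q\cap\bigcap_F\operatorname{conv}U^F.$$

By Lemma 5, a given satisfying assignment belongs to $C$ with probability at least $2^{-680\Gamma n}$. By Lemma 4, the rounding of any acceptable point of $C$ belongs to every $U^F$, so it satisfies the formula.

We describe $C$ by layered digraphs with one layer of arcs per segment. In each digraph, the last nodes are joined to the sink exactly when their recorded values meet the defining conditions.

For $U^F$, an arc specifies one segment of $u$ and one listed segment of each of the $J$ centers in (7). A node records the partial label sums, the partial values of $\theta_j$ and of the distances, and whether $F$ has been satisfied. Each node has a bounded number of outgoing arcs. By (6), there are at most $2^{667\Gamma n}\mathrm{poly}(n)$ arcs. Proposition 2(i) gives a formulation of $\operatorname{conv}U^F$.

For ambiguous tracks of length $j$, an arc specifies one segment of $w$, and one listed segment of each of $z_1,\dots,z_j$ and of two points of $Z_{j+1}$. A node records the partial label sums, the partial distances from $w$, and whether the last two points have differed. There are at most $\prod_iq_i^2\cdot\mathrm{poly}(n)\le2^{868\Gamma n}\mathrm{poly}(n)$ arcs. The arc and the partial distances determine which indices of the segment belong to each $D_i$. Hence $\Phi$ is a sum of affine functions along the path, and Proposition 2(ii) expresses all the inequalities $\Phi(x)\ge8$.

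There are at most $(2n+1)^k$ distinct clauses. For large $n$, the weights $\theta_K$ and the whole system can therefore be produced in time $2^{900\Gamma n}$. Lemma 2 gives $s\le(680+900a)\Gamma\le1600a\Gamma$. □

**Proof of Theorem 1(iii).** We may assume $700\Gamma<1$. By Lemma 5, some outcome gives a set $V=U\cap Q$ of size at least $2^{(1-680\Gamma)n}$. Since $Q$ is convex, Lemma 4 applies to every distribution on $V$ with an acceptable mean. We conclude by Lemma 1 with $\ell=2$. □

## 4 Continuous reformulations with concave penalties

Let $g$ be concave and $\delta>0$. The algorithm performs one step of a weighted feasibility pump [4, 7] from a random starting point. Its analysis is a covering argument, as in Shannon's rate–distortion theorem [17] and the satisfiability algorithm of [3].

**Proof of Theorem 2(i).** By continuity, there is a random variable $X$ with finitely many rational values $\xi_j\in(0,1/2)$, taken with rational probabilities $p_j$, such that $\mathbb E\,g(X)<\delta$ and $\mathbb E\,H(X)>S-\eta$. Perturbing supporting lines of $g$, we obtain nondecreasing rational affine functions $\ell_j\ge g$ on $[0,1/2]$ with $\sum_jp_j\ell_j(\xi_j)<\delta$.

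Split the indices into groups $I_j$ of size $p_jn+O(1)$. Draw $w\in\{0,1\}^n$ uniformly and minimize over $C$ the affine function

$$\ell_w(x)=\sum_j\sum_{i\in I_j}\ell_j(|x_i-w_i|)\ \ge\ f(x).$$

Fix $v\in C\cap\{0,1\}^n$. For large $n$, with probability at least $2^{-(1-S+\eta)n}$, the points $v$ and $w$ differ in exactly $\lfloor\xi_j|I_j|\rfloor$ places in every group. In that case $\ell_w(v)\le\delta n$, so the minimizer is acceptable. We repeat until a minimum value of at most $\delta n$ is found. □

For the lower bounds we use random affine codes, with the independence argument of Zyablov and Pinsker [21]. We may assume that $S<1$, and that $\eta$ is rational and so small that $S+3\eta<1$. Fix a rational $\bar S\in(S,S+\eta)$. For $x\in[0,1]^n$ let $P_x$ be the product distribution on $\{0,1\}^n$ with mean $x$, and put

$$\mathcal L(x)=\{u:\ P_x(u)\ge2^{-\bar Sn}\}.$$

Let $\mu$ be any distribution on $\{0,1\}^n$ with an acceptable mean $x$. By (2),

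$$\mathbb E_\mu[-\log P_x(u)]=\sum_iH(x_i)\le Sn.$$

Markov's inequality gives

$$\mu(\mathcal L(x))\ge1-S/\bar S>0. \tag{8}$$

Let $r=\lceil(\bar S+\eta)n\rceil$. Let $V\subseteq\{0,1\}^n$ be the solution set of $r$ independent, uniformly random affine equations over $\mathbb F_2$.

**Lemma 6** *There is a constant $R$ with the following property. For large $n$ and every $v\in\{0,1\}^n$, with probability at least $2^{-r-1}$ we have $v\in V$ and $|V\cap\mathcal L(x)|\le R$ for all $x\in[0,1]^n$.*

**Proof.** Choose an integer $m$ with $\eta m\ge\log(m+1)+3$, and let $R=2^m$. If $|V\cap\mathcal L(x)|>R$, this set contains points $u^1,\dots,u^m$ that are affinely independent over $\mathbb F_2$. By Gibbs' inequality, their real average $y$ satisfies

$$\sum_iH(y_i)\le-\frac1m\sum_j\log P_x(u^j)\le\bar Sn.$$

There are at most $(m+1)^n$ such averages $y$. Each comes from $\prod_i\binom m{my_i}\le2^{m\bar Sn}$ tuples. An affinely independent tuple lies in $V$ with probability $2^{-rm}$. Hence the bound $R$ fails with probability at most $(m+1)^n2^{-\eta mn}\le2^{-3n}$. On the other hand, $v\in V$ with probability $2^{-r}\ge2^{-n}$. □

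**Proof of Theorem 2(ii).** Given a $k$-CNF formula, let $C$ be the intersection, over all sets $\mathcal F$ of at most $R$ clauses, of

$$\operatorname{conv}\{u\in V:\ u\text{ satisfies every clause in }\mathcal F\}.$$

Each hull is described by a digraph that reads $u$ and records the $r$ partial sums and the satisfied clauses of $\mathcal F$. By Proposition 2(i), a formulation of $C$ can be written in time $2^r\mathrm{poly}(n)$.

Suppose that the event of Lemma 6 holds for a satisfying assignment $v$. Then $v\in C$. Let $x\in C$ be acceptable. We claim that $V\cap\mathcal L(x)$ contains a satisfying assignment. Otherwise, choose one violated clause for each of its at most $R$ points, and let $\mathcal F$ consist of these clauses. The hull for $\mathcal F$ expresses $x$ as the mean of a distribution that avoids $\mathcal L(x)$, contradicting (8).

To search $\mathcal L(x)$, round $x_i$ and $1-x_i$ up to multiples of $1/n$. Extend prefixes of $u$ as long as the product of their rounded probabilities is at least $2^{-\bar Sn}$. The products of all prefixes of a given length sum to at most $(1+1/n)^n<3$, so the search takes time $2^{\bar Sn}\mathrm{poly}(n)$.

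Lemma 2 applies with $\gamma_1=\gamma_2=S+3\eta$. Letting $\eta\to0$ gives $s\le(a+1)S$. □

**Proof of Theorem 2(iii).** Summing Lemma 6 over $v$, we find a set $V$ of size at least $2^{n-r-1}$ with $|V\cap\mathcal L(x)|\le R$ for all $x$. By (8), every distribution on $V$ with an acceptable mean has a weight of at least $(1-S/\bar S)/R$. Lemma 1 therefore applies with a constant $\ell$, and gives $2^{(1-S-3\eta)n}$ calls for large $n$. Since $\eta$ is arbitrary, the claim follows. □

## 5 Examples of penalty functions

**Exponential, logistic, logarithmic and hyperbolic functions**

For a variable of zero cost, the functions proposed in [5] have the form $g(\min\{x_i,1-x_i\})$. Here $g$ is a positive multiple of one of

$$1-e^{-\alpha t},\qquad\frac{1-e^{-\alpha t}}{1+e^{-\alpha t}},\qquad\ln(1+\alpha t),\qquad1-(1+\alpha t)^{-p},$$

with $\alpha,p>0$. All four are concave, with a finite positive slope at zero.

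Fix $0<\theta\le1/2$. If $\mathbb E\,g(X)\le\delta$, then $\Pr(X>\theta)\le\delta/g(\theta)$ and $\mathbb E[X\mathbf 1_{X\le\theta}]\le\theta\delta/g(\theta)$. For small $\delta$ this gives

$$H\Big(\frac{\delta}{g'(0)}\Big)\le S\le H\Big(\frac{\theta\delta}{g(\theta)}\Big)+\frac{\delta}{g(\theta)},$$

where the lower bound comes from a constant $X$. Thus, for fixed parameters,

$$S=(1+o(1))\,\frac\delta{g'(0)}\log\frac1\delta\qquad(\delta\to0).$$

By Theorem 2, once their slopes at zero are matched, the four families give the same worst-case oracle saving to first order.

**Quadratic function**

Let $g(t)=t(1-t)$, as in [15], and let $\delta=\epsilon(1-\epsilon)$ with $0<\epsilon\le1/2$. The expansion

$$H(t)=1-\frac1{\ln2}\sum_{j\ge1}\frac{(1-4g(t))^j}{2j(2j-1)}$$

shows that $H$ is an increasing concave function of $g$. Hence $S=H(\epsilon)$.

**Power functions**

Let $g(t)=t^p$ and $\delta=\epsilon^p$, with $p>1$ and $0<\epsilon\le1/2$. A point is acceptable when its normalized $\ell_p$ distance from $\{0,1\}^n$ is at most $\epsilon$. Here $\tau(\sigma)=\min\{1/2,\epsilon\sigma^{-1/p}\}$, and

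$$\Gamma=\epsilon\Big(1+\frac{1-(2\epsilon)^{p-1}}{p-1}\Big).$$

This has order $\epsilon\min\{p/(p-1),\log(1/\epsilon)\}$. The logarithmic factor present at $p=1$ is therefore lost for every fixed $p>1$.

**Integrality tolerance**

Let $g(t)=\max\{0,t-\epsilon\}$ and $\delta=0$, with $0<\epsilon<1/2$. A point is acceptable when all its coordinates are within $\epsilon$ of $\{0,1\}$, and $\Gamma=\epsilon$. Under Assumption 2, Theorem 1(ii) shows that in the explicit model, for any fixed $a$, the saving of order $\epsilon$ obtained in [2] is optimal.

For this penalty, a different hypothesis lets us remove both the auxiliary variables and the dependence on $a$. The hypothesis is discussed in [12], and the grouping of variables below follows Williams [19].

**Proposition 3** *Suppose that, for every $\eta>0$, Max-3-SAT has no bounded-error algorithm with running time $O(2^{(1-\eta)n})$. Suppose also that (AP) with tolerance $\epsilon$ can be solved in time $O(2^{(1-s)n}L^a)$, for some $s\le1$ and some constant $a$, on systems of inequalities in $x$ alone. Then $s\le1400\epsilon$.*

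**Proof.** We may assume $1400\epsilon<1$ and $a\ge1$. After padding, split the variables of a Max-3-SAT instance into a large constant number $G$ of groups of size $n'=n/G$. For each group draw an independent set $V_i=U\cap Q$ as in Section 3, for the tolerance $2\epsilon$. These sets can be listed in time $2^{O(n')}$, with a constant depending only on $\epsilon$. By Lemma 5, a given optimal assignment lies in their product with probability at least $2^{-1400\epsilon n}$.

Let $\mu$ be a distribution on $V_i$ whose mean is within $\epsilon$ of a zero-one point $w$ in every coordinate. Lemma 4 gives $\mu(w)>1/2$. Thus $2\mu-\mathbf 1_{\{w\}}$ is a distribution on $V_i$, with mean within $2\epsilon$ of $w$. A second application of Lemma 4 gives $\mu(w)>3/4$.

Assign each clause to a triple of groups containing its variables. Guess, for every triple, how many of its clauses the optimal assignment satisfies; there are polynomially many guesses. For a triple $(i,j,l)$, let $A\subseteq V_i\times V_j\times V_l$ be the set of assignments with the guessed count. We discard the guess if some $A$ is empty.

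By the bound $3/4$ and a union bound over the three groups, any zero-one point within $\ell_\infty$ distance $\epsilon$ of $\operatorname{conv}A$ belongs to $A$. For each zero-one point outside $A$, we can therefore compute an inequality that is valid for $A$ and violated throughout the $\epsilon$-box around that point.

Together with $0\le x_i\le1$, these inequalities form a system in $x$ alone, constructed in time $2^{O(n')}$. When the guess and the random sets are right, the system contains the optimal assignment, and each of its acceptable points rounds to an optimal assignment. Repetition solves Max-3-SAT in time $2^{(1-s+1400\epsilon+O(a/G))n}$. Letting $G\to\infty$ proves the claim. □
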